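\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheoremstyle{bld}{}{}{\bfseries}{}{\bfseries}{.}{ }{}
\theoremstyle{bld}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ro}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title[Batch versus job sojourn times]{Batch versus job sojourn times in the
$M^{[X]}/M/1$ Processor Sharing queue: a sharp lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the stationary $M^{[X]}/M/1$ Processor Sharing queue with unit service
rate and load $\ro \in \,]0,1[$, we compare the sojourn time $\Omega$ of a
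batch with the sojourn time $W$ of an arbitrary job. Their tails are known to
have the same order when the batch size $B$ is geometric. We determine how far
this property extends.

We first prove that, for every distribution of $B$ with finite mean,
$$
\limsup_{x \to +\infty} \; \frac{1}{x^{\theta}} \cdot
\frac{\EE(B)\,\PP(W > x)}{\PP(\Omega > x)} \leq
\frac{\left[ \ro(1-\ro)\theta \right]^{\theta}}{\ro},
\qquad \theta = \frac{1-\ro}{2-\ro}.
$$
A lower bound for $\PP(\Omega>x)$ with the same exponent holds for all $x$,
with a constant depending on the load only.

We then show that $\PP(\Omega > x) \sim \EE(B)\,\PP(W > x)$ as soon as $B$ has
an exponential moment. Finally, for every load and every function
$\phi(b) = o(b)$, we construct a distribution with
$\EE(e^{\phi(B)}) < +\infty$ for which the above inequality is an equality.
The exponent, the asymptotic constant and the moment condition are thus all
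optimal.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The queuing model}
A request submitted to a computing platform often consists of several jobs run
in parallel, and it misses its deadline when one of them does. The fraction of
late jobs and the fraction of late requests are then two different performance
measures. This paper asks how far apart they can be.

Batches arrive at a single server according to a Poisson process with rate
$\lambda$. Their sizes are independent copies of a variable $B$, with
$\PP(B=b)=q_b$, $b \geq 1$, and finite mean $m$. Jobs have independent
exponential service times with mean 1 and are served by Processor Sharing
(PS). Throughout, the load satisfies
$$
0 < \ro = \lambda m < 1
$$
and the queue is stationary. The input is described by the rates
$\nu_b = \lambda q_b$, $b \geq 1$.

Tag a batch arriving at time $0$ and let $J_x$ be the number of its jobs still
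present at time $x$. The sojourn time $\Omega$ of a batch and the sojourn time
$W$ of an arbitrary job satisfy $\PP(\Omega>x) = \PP(J_x \geq 1)$ and
$\PP(W>x) = \EE(J_x)/m$. The ratio
\begin{equation}
\LL(x) = \frac{m\,\PP(W>x)}{\PP(\Omega>x)} = \EE(J_x \mid \Omega > x) \geq 1
\label{defL}
\end{equation}
is therefore the mean number of late jobs in a late batch. Although a batch
stays at least as long as each of its jobs, it does not follow that
$\PP(\Omega>x) \geq \PP(W>x)$, because an arbitrary job belongs to a
size-biased batch.

The exact results available for this model concern the geometric case
$q_b = (1-q)q^{b-1}$. The distribution of $W$ and its tail were obtained in
\cite{GQS18}, extending the Pollaczek--Flatto asymptotics for single arrivals
\cite{Fla97}. An approximation for $\Omega$ was proposed in \cite{GQS19}.
Guillemin, Quintuna Rodriguez, Simonian and Nasri \cite{GQSN20} derived a
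differential system for $\Omega$ valid for any batch size distribution, and
reduced it to a partial differential equation in the geometric case. This
approach led them to the Laplace transform of $\Omega$ \cite{GSNQ20} and then
to its tail \cite{GSNQ21}. The conclusion of \cite{GSNQ21}, which is the
closest result to ours, is that the tails of $\Omega$ and $W$ agree up to a
constant factor, so that a server dimensioned for jobs is nearly dimensioned
for batches. We know of no earlier lower bound for the ratio of these tails
that covers all batch size distributions.

\subsection{Contribution of the paper}
Define
\begin{equation}
a = \frac{1}{1-\ro}, \qquad
\theta = \frac{1}{1+a} = \frac{1-\ro}{2-\ro}, \qquad
C^* = \frac{\left[\ro(1-\ro)\theta\right]^{\theta}}{\ro}.
\label{defC}
\end{equation}
Note that $\theta<1/2$ and $(1-\ro)(1-\theta)=\theta$. For $\ro = 1/2$, for
instance, $\theta = 1/3$ and $C^* = (2/3)^{1/3}$. Our results for the above
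queue are as follows.

\textbf{A)} For every batch size distribution and all $x \geq 0$,
$$
\frac{c_\ro}{(1+\lambda x)^{\theta}} \, \PP(W>x) \leq \PP(\Omega>x)
\leq \EE(B)\,\PP(W>x),
$$
where $c_\ro>0$ depends on the load only. Moreover,
$\limsup_{x \to +\infty} x^{-\theta}\LL(x) \leq C^*$ (Theorem \ref{ThA}).

\textbf{B)} If $B$ has an exponential moment, then $\LL(x) \to 1$, with no
regularity assumption on $(q_b)$ (Theorem \ref{ThB}). For geometric batches,
the factor between the two tails is thus exactly $1/(1-q)$.

\textbf{C)} For every load and every $\phi(b)=o(b)$, there is an input with
$\EE(e^{\phi(B)})<+\infty$ and $\limsup x^{-\theta}\LL(x) = C^*$. It can be
taken arbitrarily close to any given input with the same load, for example a
geometric one (Theorem \ref{ThC}).

\medskip

The exponent $\theta$ has a simple heuristic explanation. After the arrival of
a batch of large size $M$, the queue drains at speed $1-\ro$. When it has
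dropped to level $rM$, about $Mr^a$ jobs of this batch remain. If the deadline
expires at that moment, all these late jobs account for a single late batch.
However, the ordinary batches which follow it closely provide a further number
of late batches, of order $Mr^{1+a}$. The ratio $Mr^a/(1+Mr^{1+a})$ is largest
for $r$ of order $M^{-\theta}$, and is then of order $M^\theta$. The survival
law $r^a$ is not new: it appears in \cite{BFLN04} for heavy-tailed queues with
random order of service, a discipline closely related to PS \cite{BBMN03}.

The main task is to show that no other scenario is worse, although no tail
asymptotics are available for an arbitrary distribution. We therefore work
directly with the queue conditioned on the lateness of a job (Section
\ref{S2}). Sections \ref{S3}, \ref{S4} and \ref{S5} prove \textbf{A)},
\textbf{B)} and \textbf{C)}. The proofs of four auxiliary lemmas are deferred
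to the Appendix.

\section{The queue seen by a late job}
\label{S2}

\subsection{Survival probabilities}
Let $N$ be the number of jobs found by the tagged batch, $B$ its size, and
$K=N+B$. Let $A_t$ be the number of jobs arriving in $]0,t]$ and $D$ the unit
rate Poisson process of potential departures. The objects $N$, $B$, $A$, $D$
are independent. Set
$$
X_t = A_t - D_t, \qquad Q_t = K + X_t.
$$
Until it hits $0$, $Q_t$ is the number of jobs in the queue. At each
departure, the leaving job is uniformly distributed among those present. For
$k \geq 0$, define
$$
\Pi_t(k) = \prod_{s \leq t,\; s \in D} \left( 1 - \frac{1}{k+X_{s-}} \right)
$$
if $k+X_s \geq 1$ for all $s \in [0,t]$, and $\Pi_t(k)=0$ otherwise. Given
$(A,D)$, this is the probability that a given one of $k$ initial jobs is
present at time $t$. We write $\Pi_t = \Pi_t(K)$ and $p_k(t) = \EE\,\Pi_t(k)$.

Clearly, $\Pi_t(k)$ is non-increasing in $t$ and is a non-decreasing function
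of the path $k+A$. Deleting all arrivals gives, in particular,
\begin{equation}
\Pi_t \geq 1 - D_t/K.
\label{noarr}
\end{equation}
When $\Pi_t>0$, multiplying the ratios $Q_s/Q_{s-}$ over all jumps yields
\begin{equation}
Q_t = K\,\Pi_t \prod_{0<s \leq t} \left( 1 + \frac{A_s-A_{s-}}{Q_{s-}} \right)
\geq K\,\Pi_t.
\label{tele}
\end{equation}

The variable $N$ has the stationary distribution. The balance of flows between
$\{0,\dots,k-1\}$ and its complement reads
$\PP(N=k) = \lambda\,\PP(N<k \leq N+B)$, $k \geq 1$. Hence, for any $f \geq 0$
with $f(0)=0$,
\begin{equation}
\EE f(N) = \sum_{b \geq 1} \nu_b \sum_{i=1}^b \EE f(N+i)
= \lambda\,\EE \sum_{j=0}^{B-1} f(K-j).
\label{stat}
\end{equation}
In particular,
\begin{equation}
\pi(z) = \EE(z^N) = \frac{1-\ro}{1-H(z)}, \qquad
H(z) = \sum_{b \geq 1} \nu_b (z + \dots + z^b).
\label{PK}
\end{equation}

\begin{lemma}
Given $(N,B,A,D)$, the variable $J_x$ has mean $B\Pi_x$ and the event
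$\{\Omega>x\}$ has probability at least $B\Pi_x/(1+B\Pi_x)$.
\label{Lsecond}
\end{lemma}

\begin{proof}
The mean is clear, and we may assume $\Pi_x>0$. Two given jobs both survive a
departure from level $k$ with probability $1-2/k \leq (1-1/k)^2$. The
conditional second moment of $J_x$ is thus at most $B\Pi_x + (B\Pi_x)^2$, and
the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The conditioned queue}
Fix $x>0$ and define a probability $\tP$, depending on $x$, by
$$
\tE(Y) = \frac{\EE(B\Pi_x Y)}{\EE(B\Pi_x)}
= \frac{\EE(B\Pi_x Y)}{m\,\PP(W>x)}
$$
for functions $Y$ of $N$, $B$ and $(A_t,D_t)_{t \leq x}$. It describes the
queue seen by an arbitrary job, given that $W>x$. This conditioning can only
add arrivals and remove departures (see the proof in Appendix \ref{A1}).

\begin{lemma}
Under $\tP$ and given $(N,B)$, the process $(Q_t)_{t \leq x}$ is a
time-inhomogeneous Markov chain on $\{1,2,\dots\}$ with bounded total jump
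rate. Jumps of size $b \geq 1$ have rate at least $\nu_b$ and jumps of size
$-1$ have rate at most $1$.

On an enlarged space, there is a pair $(A^0,D^0)$, distributed as $(A,D)$ is
under $\PP$, such that $A-A^0$ and $D^0-D$ are non-decreasing on $[0,x]$.
\label{Ldoob}
\end{lemma}

Now set $\zeta = \PP(\Omega>x)/\PP(W>x) = m/\LL(x)$ and
$$
S = \frac{1}{B} \sum_{j=0}^{B-1} \frac{\Pi_x(K-j)}{\Pi_x(K)}, \qquad
\eta(v) = \sum_{b \geq 1} b\,\nu_b \min\left(1,\frac{b}{v}\right), \quad v>0.
$$
The variable $S$ measures how much of the survival probability remains when
the initial level is lowered. The function $\eta$ is non-increasing, bounded
by $\ro$, and tends to $0$ at infinity. Besides, $v\,\eta(v)$ is
non-decreasing, so that $\eta(k) \geq \ro/k$ for $k \geq 1$.

\begin{prop}
We have
\begin{equation}
\tE\left(\frac{1}{1+B\Pi_x}\right) \leq \frac{\zeta}{m}, \qquad
\tE(S) \leq \frac{\zeta}{\ro}, \qquad
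\tE\,\eta(B) \leq \frac{2\zeta}{\ro}.
\label{three}
\end{equation}
Moreover, for any $b_0 \geq 1$ and with $\ro_0 = \sum_{b \leq b_0} b\,\nu_b$,
\begin{equation}
\frac{1}{\LL(x)} \geq \tE\left( Y\,\mathbf{1}_{B>b_0} \right), \qquad
Y = \frac{1}{1+B\Pi_x} + \frac{\ro_0}{1-\ro_0} \cdot \frac{S}{1+b_0\Pi_x}.
\label{fine}
\end{equation}
\label{Pineq}
\end{prop}

\begin{proof}
\textbf{A)} The first inequality in (\ref{three}) follows from Lemma
\ref{Lsecond}. Next, $\PP(\Omega>x) \geq \EE\,p_K(x) \geq \EE\,p_N(x)$. By
(\ref{stat}), $\EE\,p_N(x) = \ro\,\PP(W>x)\,\tE(S)$, which gives the second
one. Applying (\ref{stat}) twice, the second time to
$f(k)=p_{k+i}(x)\mathbf{1}_{k \geq 1}$, we also get
$$
\EE\,p_N(x) \geq \sum_{b,c \geq 1} \nu_b\nu_c \sum_{i=1}^b \sum_{j=1}^c
\EE\,p_{N+i+j}(x).
$$
The number of pairs $(i,j)$ with $i+j \geq b$ is at least
$\sum_{j=1}^c \min(b,j) \geq c\min(b,c)/2$. Keeping these pairs only,
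$$
\EE\,p_N(x) \geq \frac12 \sum_{b \geq 1} b\,\nu_b\,\eta(b)\,\EE\,p_{N+b}(x)
= \frac{\ro}{2}\,\PP(W>x)\,\tE\,\eta(B),
$$
which gives the third inequality.

\textbf{B)} The function $f(k) = \EE[\Pi_x(k)/(1+b_0\Pi_x(k))]$ is bounded and
non-decreasing, with $f(0)=0$. By Lemma \ref{Lsecond},
$$
\PP(\Omega>x,\,B \leq b_0) \geq \sum_{b \leq b_0} b\,q_b\,\EE f(N+b)
\geq \frac{\ro_0}{\lambda}\,\EE f(N).
$$
Splitting (\ref{stat}) according to whether $b \leq b_0$ or not, we have
$$
\EE f(N) \geq \ro_0\,\EE f(N) + \lambda\,\EE(B\Pi_x)\;
\tE\left( \frac{S\,\mathbf{1}_{B>b_0}}{1+b_0\Pi_x} \right).
$$
After division by $\EE(B\Pi_x)$, these two bounds provide the second term of
$Y$. The first term comes from Lemma \ref{Lsecond} applied to
$\PP(\Omega>x,\,B>b_0)$.
\end{proof}

\section{General distribution of the batch size}
\label{S3}

By Proposition \ref{Pineq}, $\LL(x)$ can be large only if $B\Pi_x$ is large
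and $S$ is small. In this section, we show that these two requirements
conflict.

\subsection{A lower envelope for the queue}
In the heuristic of the Introduction, the queue follows the curve
$Q_t = B\,\Pi_t^{1-\ro}$. Under $\tP$, it cannot fall much below this curve
provided that large batches carry little load. This yields a lower bound for
$S$.

\begin{prop}
Given $\eps>0$ and an integer $n \geq 1$, let
$\kappa = (\eps e^{-\eps}/(6na))^2$. There is an event $G$ with
$\tP(G) \geq 1-e^{-n\eps}$ on which the condition
\begin{equation}
\eta(B\Pi_x)\,\eta(B) \leq \kappa\,\Pi_x^{1-\ro}
\label{hyp}
\end{equation}
implies
\begin{equation}
S \geq \theta\,e^{-2\eps}\,\Pi_x^{1-\ro}.
\label{concl}
\end{equation}
\label{Penv}
\end{prop}

\begin{proof}
\textbf{A)} Let $g(k) = \sum_b \nu_b [1-(1+b/k)^{-n}]$. Consider the process
$Z$ which starts from $1$, is multiplied by $(1+b/k)^{-n}$ when $Q$ jumps from
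$k$ to $k+b$, and by $1+g(k)$ when $Q$ jumps from $k$ to $k-1$. With jump
rates $\nu_b$ and $1$, its drift would vanish. By Lemma \ref{Ldoob}, it is
therefore a positive supermartingale under $\tP$; it is integrable since
$Z_t \leq (1+\lambda)^{D^0_x}$. By the maximal inequality, the event
$G = \{\sup_{t \leq x} Z_t \leq e^{n\eps}\}$ has probability at least
$1-e^{-n\eps}$.

For $z \geq 0$, we have
$$
nz \geq 1-(1+z)^{-n} \geq \frac{nz}{1+nz} \geq nz\,[1-n\min(1,z)],
$$
so that $n\ro/k \geq g(k) \geq n[\ro-n\eta(k)]/k$. For $k \geq 2$, let
$\ell_k = -\log(1-1/k)$ and note that $(1-1/k)\ell_k \leq 1/k \leq \ell_k$.
Using $\log(1+g) \geq g-g^2/2$ and $\ro/k \leq \eta(k)$, we obtain
$$
\frac1n \log(1+g(k)) \geq \frac{\ro-2n\eta(k)}{k}
\geq \ell_k\,[\ro-3n\eta(k)].
$$
Set $u_t = -\log\Pi_t$, which increases by $\ell_k$ at each departure from
level $k$. By (\ref{tele}),
$Z_t = (K\Pi_t/Q_t)^n \prod_{s \leq t,\,s \in D}(1+g(Q_{s-}))$. On $G$, we
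consequently have
\begin{equation}
\log\frac{Q_t}{K} \geq -(1-\ro)u_t - \eps
- 3n \sum_{s \leq t,\; s \in D} \eta(Q_{s-})\,(u_s-u_{s-}), \qquad t \leq x.
\label{logQ}
\end{equation}

\textbf{B)} Assume that $G$ and (\ref{hyp}) hold. We claim that
\begin{equation}
Q_t \geq h(u_t), \quad t \leq x, \qquad \text{where }
h(u) = B\,e^{-2\eps-(1-\ro)u}.
\label{env}
\end{equation}
This is true at $t=0$. Let $t$ be a jump epoch and suppose that it is true
before $t$. For a departure epoch $s \leq t$ and $u \in [u_{s-},u_s]$, we have
$Q_{s-} \geq h(u)$, hence
$\eta(Q_{s-}) \leq \eta(h(u)) \leq B\,\eta(B)/h(u)$. By (\ref{tele}), we also
have $\eta(Q_{s-}) \leq \eta(B\Pi_x)$. Taking the geometric mean of these two
bounds, the sum in (\ref{logQ}) is at most
$$
\sqrt{\eta(B\Pi_x)\eta(B)} \int_0^{u_x} e^{\eps+(1-\ro)u/2}\,\dd u
\leq 2a\,e^{\eps} \sqrt{\frac{\eta(B\Pi_x)\eta(B)}{\Pi_x^{1-\ro}}}
\leq \frac{\eps}{3n}.
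$$
As $K \geq B$, (\ref{logQ}) gives the claim at time $t$, and (\ref{env})
follows by induction.

\textbf{C)} Let $y = h(u_x) \leq B$ and let $j$ be an integer with
$0 \leq j<y$. By (\ref{env}), $Q_t-j \geq 1$ on $[0,x]$. A departure from
level $k$ at time $s$ contributes to $\log[\Pi_x(K)/\Pi_x(K-j)]$ the amount
$$
\ell_{k-j}-\ell_k = \int_0^{\ell_k} \frac{j\,\dd v}{ke^{-v}-j}.
$$
The inequality $ke^{-v} \geq h(u_{s-}+v)$ holds at $v=0$ and at $v=\ell_k$ by
(\ref{env}). It holds in between because both sides have affine logarithms.
Therefore
$$
\log\frac{\Pi_x(K)}{\Pi_x(K-j)} \leq \int_0^{u_x} \frac{j\,\dd u}{h(u)-j}
\leq a \int_y^{+\infty} \frac{j\,\dd v}{v(v-j)}
= -a\log\left(1-\frac{j}{y}\right).
$$
Summing over $j$ gives
$BS \geq \sum_{0 \leq j<y}(1-j/y)^a \geq y/(1+a) = \theta y$, which is
(\ref{concl}).
\end{proof}

\subsection{The lower bound}
No assumption on the distribution is needed to secure (\ref{hyp}): by
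(\ref{three}), $\eta(B)$ is automatically small when $\LL(x)$ is large.

\begin{theorem}
Let $\ro \in \,]0,1[$.

A) There exists $c_\ro>0$ such that, for every input with load $\ro$ and all
$x \geq 0$,
$$
\PP(\Omega>x) \geq c_\ro\,(1+\lambda x)^{-\theta}\,\PP(W>x).
$$

B) For every input with load $\ro$,
$\displaystyle \limsup_{x \to +\infty} x^{-\theta}\LL(x) \leq C^*$.
\label{ThA}
\end{theorem}

\begin{proof}
\textbf{A)} Let $x>0$ and apply Proposition \ref{Penv} with $n=1$, $\eps=2$,
so that $\tP(G)>4/5$. By (\ref{three}), the bound $\tE(D_x) \leq x$ and
Markov's inequality, each of the four inequalities
$$
1+B\Pi_x \geq \frac{m}{5\zeta}, \qquad S \leq \frac{5\zeta}{\ro}, \qquad
\eta(B) \leq \frac{10\zeta}{\ro}, \qquad D_x \leq 5x
$$
fails with probability at most $1/5$. Choose an outcome in $G$ for which they
all hold. If (\ref{hyp}) fails, then $\Pi_x^{1-\ro} \leq \eta(B)/\kappa$.
Otherwise, $\Pi_x^{1-\ro} \leq e^4S/\theta$. In both cases,
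$\Pi_x \leq C\zeta^a$ where $C$ depends on $\ro$ only.

Fix $\zeta_0 \in \,]0,1/10]$ with $C\zeta_0^a \leq 1/2$. If $\zeta<\zeta_0$,
then $\Pi_x \leq 1/2$ and (\ref{noarr}) gives $B \leq 2D_x \leq 10x$. Hence
$$
\frac{m}{10\zeta} \leq B\Pi_x \leq 10\,C x\,\zeta^a.
$$
As $m=\ro/\lambda$, we conclude that
$\zeta \geq \min\{\zeta_0,\,(\ro/(100\,C\lambda x))^{\theta}\}$.

\textbf{B)} It suffices to let $x$ tend to infinity within the set where
$\LL(x) \geq C^*x^\theta$, so that $\zeta = O(x^{-\theta})$. Fix $b_0$ with
$\ro_0>0$, then $\eps \in \,]0,1/3[$, and $n$ with $e^{-n\eps} \leq \eps$. By
(\ref{three}) and Markov's inequality, there is $c>0$ such that, for large $x$,
\begin{equation}
B\Pi_x \geq c\,x^{\theta}, \qquad \eta(B) \leq x^{-\theta}/c
\label{ev1}
\end{equation}
hold together with $\tP$-probability at least $1-\eps$. By the law of large
numbers for the pair $(A^0,D^0)$ of Lemma \ref{Ldoob}, the same is true of
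\begin{equation}
D_x \leq 2x, \qquad \inf_{t \leq x} X_t \geq -(1-\ro+\eps)x.
\label{ev2}
\end{equation}
Let $F$ be the intersection of $G$, (\ref{ev1}) and (\ref{ev2}), so that
$\tP(F) \geq 1-3\eps$. The following estimates hold on $F$ once $x$ exceeds a
deterministic threshold. First, $B>b_0$ by (\ref{ev1}).

Set $\beta = 1-\ro+2\eps$. If $B>\beta x$, then $Q_t \geq \eps x$ on $[0,x]$
and
\begin{equation}
\Pi_x \geq \left(1-\frac{1}{\eps x}\right)^{2x} \geq e^{-3/\eps}.
\label{bigB}
\end{equation}
If $B \leq \beta x$, then $\Pi_x \geq c\,x^{\theta-1}/\beta$. Since
$(1-\ro)(1-\theta)=\theta$, the quantity $x^{\theta}\Pi_x^{1-\ro}$ is bounded
away from $0$ in both cases. On the other hand,
$x^\theta\eta(B\Pi_x)\eta(B) \leq \eta(cx^\theta)/c$ tends to $0$. Thus
(\ref{hyp}) holds, and so does (\ref{concl}).

We can now bound the variable $Y$ of (\ref{fine}). Suppose first that
$\Pi_x<\min(e^{-3/\eps},\eps/b_0)$. Then $B \leq \beta x$ by (\ref{bigB}).
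Also $1+b_0\Pi_x \leq e^\eps$, and $1+B\Pi_x \leq e^{\eps}B\Pi_x$ by
(\ref{ev1}). Hence
$$
Y \geq e^{-3\eps}\left[ \frac{1}{\beta x\,\Pi_x}
+ \frac{\theta\ro_0}{1-\ro_0}\,\Pi_x^{1-\ro} \right].
$$
Apply the inequality $U+V \geq (U/\theta)^\theta(V/(1-\theta))^{1-\theta}$ to
the bracket. The powers of $\Pi_x$ cancel, and we obtain
\begin{equation}
Y \geq \frac{e^{-3\eps}}{(\theta\beta x)^{\theta}}
\left[ \frac{(1-\ro)\ro_0}{1-\ro_0} \right]^{1-\theta}.
\label{Ylow}
\end{equation}
If instead $\Pi_x \geq \min(e^{-3/\eps},\eps/b_0)$, then (\ref{concl}) bounds
$Y$ from below by a positive constant, and (\ref{Ylow}) holds again.

By (\ref{fine}), $1/\LL(x)$ is therefore at least $1-3\eps$ times the
right-hand side of (\ref{Ylow}). Letting $x \to +\infty$, then $\eps \to 0$
and $b_0 \to +\infty$, we get
$\liminf x^\theta/\LL(x) \geq \ro^{1-\theta}[\theta(1-\ro)]^{-\theta} = 1/C^*$.
\end{proof}

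\section{Batch size with an exponential moment}
\label{S4}

In this section, we assume that $\EE(e^{sB})<+\infty$ for some $s>0$. The
function
$$
\psi(s) = \log\EE(e^{sX_1}) = \sum_{b \geq 1}\nu_b(e^{sb}-1)+e^{-s}-1
= (1-e^{-s})(H(e^s)-1), \quad s \geq 0,
$$
with values in $]-\infty,+\infty]$, is convex and lower semi-continuous. It
vanishes at $0$, has slope $\ro-1<0$ there, and tends to $+\infty$. It thus
attains its minimum $-\gamma<0$ at some $s_0>0$, and is continuous on
$[0,s_0]$. By (\ref{PK}),
\begin{equation}
\psi(s)<0 \quad \text{and} \quad \EE(Be^{sK})<+\infty, \qquad 0<s<s_0.
\label{expmom}
\end{equation}
We do not require $\psi'(s_0)=0$. The next lemma, proved in Appendix \ref{A2},
states that a late job sees a slow server.

\begin{lemma}
There exists $\alpha \in \,]0,1[$ such that $\tP(D_x \leq \alpha x) \to 1$ as
$x \to +\infty$.
\label{Lslow}
\end{lemma}

\begin{theorem}
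If $\EE(e^{sB})<+\infty$ for some $s>0$, then
$$
\PP(\Omega>x) \sim \EE(B)\,\PP(W>x), \qquad x \to +\infty.
$$
\label{ThB}
\end{theorem}

\begin{proof}
By (\ref{defL}) and the first inequality in (\ref{three}), it is enough to
show that $\tP(B\Pi_x \geq \eps) \to 0$ for every $\eps>0$. Let
$L=(\log x)^2$. We distinguish two cases, according to whether $Q$ is at most
$L$ at some time in $[\sqrt{x},x]$ or not.

\textbf{A)} With $\tP$-probability tending to $1$, every interval
$I \subset [0,x]$ of length $|I| \geq x^{1/4}$ contains at least
$\lambda|I|/2$ batch arrivals and at most $2|I|$ departures. This follows from
Lemma \ref{Ldoob} and Poisson tail bounds for the $O(x^2)$ intervals with
integer end points.

On this event, suppose that $Q_t \leq L$ for some $t \in [\sqrt{x},x]$.
Consider the disjoint intervals
$$
I_i = \;]t-2^{i+1}x^{1/4},\,t-2^{i}x^{1/4}], \qquad
0 \leq i<i_x = \lfloor (\log_2 x)/4 \rfloor.
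$$
For $s \in I_i$ and large $x$, we have $Q_{s-} \leq L+4|I_i| \leq 5|I_i|$. The
arrivals in $I_i$ thus contribute a factor at least $1+\lambda/10$ to the
product in (\ref{tele}). Hence
$B\Pi_x \leq K\Pi_t \leq L\,(1+\lambda/10)^{-i_x}$, which tends to $0$.

\textbf{B)} As $\EE(B\Pi_x) \geq \PP(D_x=0) = e^{-x}$, we have
$\tP(B>x^2) \leq e^x\,\EE(B\mathbf{1}_{B>x^2}) \to 0$. In view of \textbf{A)}
and Lemma \ref{Lslow}, it remains to prove that $\tP(\mathcal{E}) \to 0$, where
$$
\mathcal{E} = \Bigl\{ \Pi_x \geq \eps/x^2, \;\; D_x \leq \alpha x, \;\;
\min_{\sqrt{x} \leq t \leq x} Q_t > L \Bigr\}.
$$
Fix $j \geq 1$ and add $j$ points $t_1,\dots,t_j \in [\sqrt{x},x]$ to $D$.
This lowers the path by at most $j$. For $k>L$, we have
$\ell_{k-j} \leq 1/(k-j-1) \leq \ell_k\,L/(L-j-1)$. On $\mathcal{E}$ and for
large $x$, the new value of $\Pi_x$ is therefore at least
$$
\Pi_x^{L/(L-j-1)}\left(1-\frac{1}{L-j}\right)^j \geq \frac{\Pi_x}{2}.
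$$
The Mecke formula (\cite{LP17}, Theorem 4.4) states that, for a non-negative
functional $\Phi$ of $D$,
$$
\int_{[\sqrt{x},x]^j} \EE\,\Phi(D \cup \{t_1,\dots,t_j\})\,
\dd t_1 \cdots \dd t_j = \EE\left[ \Phi(D)\,D^{(j)} \right],
$$
where $D^{(j)} \leq (D_x)^j$ counts the $j$-tuples of distinct points of $D$
in $[\sqrt{x},x]$. Apply it, given $(N,B,A)$, to
$\Phi = B\Pi_x\mathbf{1}_{D_x \leq \alpha x+j}$. We obtain
$$
\tfrac12\,(x-\sqrt{x})^j\,\EE(B\Pi_x\mathbf{1}_{\mathcal{E}})
\leq (\alpha x+j)^j\,\EE(B\Pi_x).
$$
Thus $\limsup \tP(\mathcal{E}) \leq 2\alpha^j$ for every $j$, and the proof is
complete.
\end{proof}

For geometric batches, the April 2021 version of \cite{GSNQ21} writes the
prefactor of $\PP(\Omega>x)$ as a sum of three terms. The second term alone
equals $1/(1-q)$ times the prefactor of $\PP(W>x)$. Theorem \ref{ThB} thus
requires the other two to cancel, which they do not appear to do as printed.
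None of these formulas is used here.

\section{Construction of extremal distributions}
\label{S5}

Let $\mathcal{I}_\ro$ be the set of inputs $\nu=(\nu_b)_{b \geq 1}$ with load
$\sum_b b\,\nu_b=\ro$. It is complete for the distance
$\|\nu-\nu'\| = \sum_b b\,|\nu_b-\nu'_b|$. In terms of $\nu$, the ratio
(\ref{defL}) reads
\begin{equation}
\LL_\nu(x) = \frac{\sum_b b\,\nu_b\,\EE\,p_{N+b}(x)}
{\sum_b \nu_b\,\PP(\Omega>x \mid B=b)}.
\label{ratio}
\end{equation}
Quantities attached to an input $\nu'$ will carry a prime. We refer to
Appendix \ref{A3} for the proof of the following lemma.

\begin{lemma}
We have $|p_k(x)-p'_k(x)| \leq x\,\|\nu-\nu'\|$ for all $k$. For fixed $x$,
the map $\nu \mapsto \LL_\nu(x)$ is continuous on $\mathcal{I}_\ro$.
\label{Lcont}
\end{lemma}

\subsection{Adding one large batch size}
Fix $\nu \in \mathcal{I}_\ro$ with finite support and
$\sigma \in \,]1/2,1-\theta[$. For a large integer $M$, set
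$$
r = (\ro\,\theta M)^{-\theta}, \qquad y = rM, \qquad
x = x_M = a(M-y), \qquad w = M^{\sigma}.
$$
Then $w=o(y)$, $y=o(M)$ and
\begin{equation}
\theta M r^{1+a} = 1/\ro.
\label{choice}
\end{equation}
The survival law $r^a$ takes the following precise form (see Appendix
\ref{A4}).

\begin{lemma}
For the input $\nu$, with probability $1-o(M^{-2})$, we have for all $k \geq 1$
$$
\left[ \frac{(k-M+y-4w)^+}{k} \right]^a \leq \Pi_x(k) \leq
\left[ \frac{(k-M+y+4w)^+}{k} \right]^a.
$$
\label{Lfluid}
\end{lemma}

\begin{prop}
Let $\xi=\xi_M \in \,]0,M^{-4}]$ satisfy $\log\xi_M = o(M)$, and define
$\nu' \in \mathcal{I}_\ro$ by
\begin{equation}
\nu'_b = \left(1-\frac{\xi M}{\ro}\right)\nu_b + \xi\,\mathbf{1}_{b=M}.
\label{perturb}
\end{equation}
Then $\|\nu-\nu'\| \leq 2M^{-3}$ and
$\LL_{\nu'}(x_M) \geq (C^*-o(1))\,x_M^{\theta}$ as $M \to +\infty$.
\label{Pone}
\end{prop}

\begin{proof}
\textbf{A)} The bound on $\|\nu-\nu'\|$ is clear. By Lemma \ref{Lcont},
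$p'_k(x) = p_k(x)+O(M^{-2})$ uniformly in $k$. Since $r^a$ is of order
$M^{\theta-1}$, Lemma \ref{Lfluid} gives $p'_M(x) \sim r^a$. The numerator of
(\ref{ratio}) for $\nu'$ is thus at least $(1-o(1))\,\xi Mr^a$.

Let $\widehat{B}$ be an independent variable with
$\PP(\widehat{B}=b) = b\,\nu_b/\ro$. Bounding the probability of lateness by
$1$ for the added batches, and by the mean number of late jobs for the others,
the denominator is at most
\begin{equation}
\xi + \ro\,\EE\,p'_{N'+\widehat{B}}(x).
\label{den}
\end{equation}
With $U(z) = z+\dots+z^M$, the series $H$ attached to $\nu'$ is bounded
coefficientwise by $H+\xi U$. By (\ref{PK}), the generating function of $N'$
is then bounded coefficientwise by
$$
\frac{1-\ro}{1-H-\xi U} = \sum_{i \geq 0} (a\,\xi U)^i\,\pi^{i+1}.
$$
The terms $i \geq 2$ have total mass $O(\xi^2M^2) = o(\xi)$. Let $N_0$, $N_1$
be independent copies of $N$, and set $R_0 = N_0+\widehat{B}$,
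$R_1 = R_0+N_1$. These variables do not depend on $M$ and have exponential
moments by (\ref{expmom}). We obtain
\begin{equation}
\EE\,p'_{N'+\widehat{B}}(x) \leq \EE\,p'_{R_0}(x)
+ a\,\xi \sum_{j=1}^M \EE\,p'_{R_1+j}(x) + o(\xi).
\label{split}
\end{equation}

\textbf{B)} Let us show that $\EE\,p'_{R_0}(x) = o(\xi)$. By monotonicity, we
may replace $\nu'$ by the input $\nu$ together with extra batches of size $M$
arriving at rate $\xi$. Let $\tau$ be the time at which $R_0+X_t$ hits $0$,
without the extra batches. By (\ref{expmom}),
$\PP(\tau>t) \leq \EE(e^{sR_0})\,e^{t\psi(s)}$ decays exponentially. Consider
the number of extra batches in $[0,x]$.
\begin{itemize}
\item If there is none, the contribution is at most $\PP(\tau>x)$. This is
$o(\xi)$ because $\log\xi=o(M)$.
\item If there are at least two, it is at most $(\xi x)^2 = o(\xi)$.
\item If there is exactly one, the job can survive only if this batch arrives
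before $\tau$. Moving the batch to time $0$ raises the path, so the
contribution is at most $\xi\,\EE[\tau\,\Pi_x(R_0+M)]$. By Lemma \ref{Lfluid},
$\Pi_x(R_0+M) \to 0$ in probability. The contribution is thus $o(\xi)$ by
dominated convergence.
\end{itemize}

\textbf{C)} Since $M\,\PP(R_1>w) \to 0$, Lemma \ref{Lfluid} and (\ref{choice})
give
$$
\sum_{j=1}^M \EE\,p'_{R_1+j}(x) \leq \sum_{k \leq M+w} p_k(x) + o(1)
\leq (1+o(1))\,\frac{\theta\,y^{1+a}}{M^a} + o(1) = \frac{1}{\ro}+o(1).
$$
By (\ref{split}), the quantity (\ref{den}) is at most
$\xi\,(1+a+o(1)) = \xi\,(1/\theta+o(1))$. It follows that
$\LL_{\nu'}(x) \geq (1-o(1))\,\theta Mr^a$. Finally,
$$
\theta Mr^a = \frac{1}{\ro\,r} = \frac{(\ro\,\theta M)^\theta}{\ro}
\sim C^*x^{\theta}
$$
since $M \sim (1-\ro)x$.
\end{proof}

\subsection{Optimality of the lower bound}
We now iterate this perturbation.

\begin{theorem}
Let $\ro \in \,]0,1[$ and let $\phi \geq 0$ satisfy $\phi(b)=o(b)$. The inputs
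for which $\EE(e^{\phi(B)})<+\infty$ and
$$
\limsup_{x \to +\infty} x^{-\theta}\LL(x) = C^*, \qquad
\liminf_{x \to +\infty} \LL(x) = 1
$$
are dense in $\mathcal{I}_\ro$.
\label{ThC}
\end{theorem}

\begin{proof}
Finitely supported inputs are dense, by truncation and rescaling. Start from
such an input $\nu^{(0)}$ and a radius $\delta_0>0$, and take
$\xi_M = M^{-4}e^{-\phi(M)}$.

Given $\nu^{(i-1)}$ and $\delta_{i-1}$, apply (\ref{perturb}) to $\nu^{(i-1)}$
with a size $M_i$ larger than all previous ones. By Proposition \ref{Pone},
for $M_i$ large enough, the resulting input $\nu^{(i)}$ lies within
$\delta_{i-1}/2$ of $\nu^{(i-1)}$ and satisfies
$$
\LL_{\nu^{(i)}}(x_i) > (1-1/i)\,C^*x_i^{\theta}
\qquad \text{for some } x_i \geq i.
$$
As $\nu^{(i)}$ has finite support, Theorem \ref{ThB} also gives
$$
\LL_{\nu^{(i)}}(t_i) < 1+1/i \qquad \text{for some } t_i \geq i.
$$
By Lemma \ref{Lcont}, both inequalities persist on a closed ball with center
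$\nu^{(i)}$ and radius $\delta_i \in \,]0,\delta_{i-1}/2]$.

These balls are nested, and their common point $\nu$ lies within $\delta_0$ of
$\nu^{(0)}$. It satisfies all the above inequalities. Together with Theorem
\ref{ThA} and (\ref{defL}), this gives the two limits. Lastly,
$\nu_b \leq \nu^{(0)}_b+\xi_b$ for all $b$, so that
$\sum_b \nu_b\,e^{\phi(b)}<+\infty$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{Ldoob}}
\label{A1}
This is a standard Doob transform. Given $(N,B)$, the density of $\tP$ with
respect to $\PP$ on the history up to time $t$ is
$\Pi_t\,p_{Q_t}(x-t)/p_K(x)$, by the Markov property. Each jump rate is
multiplied by the factor by which that jump changes the density. The rates of
$k \to k+b$ and $k \to k-1$ at time $t$ are therefore
$$
\nu_b\,\frac{p_{k+b}(x-t)}{p_k(x-t)} \geq \nu_b \qquad \text{and} \qquad
\left(1-\frac1k\right)\frac{p_{k-1}(x-t)}{p_k(x-t)} \leq 1,
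$$
since $p_k$ is non-decreasing in $k$. As $e^{-x} \leq p_k(x-t) \leq 1$ for
$k \geq 1$, the total rate is at most $1+\lambda e^x$.

To realize this chain from $(A^0,D^0)$, use all the batches of $A^0$, add
further batches at the excess rates, and retain each point of $D^0$ with a
probability equal to the current downward rate $\blacksquare$

\subsection{Proof of Lemma \ref{Lslow}}
\label{A2}
\textbf{A)} We first check that $W$ has decay rate at most $\gamma$ (compare
\cite{MZ06} for renewal arrivals). Cram\'er's theorem on the real line
(\cite{DZ98}, Corollary 2.2.19) needs no steepness condition. It gives
$T^{-1}\log\PP(X_T \geq 0) \to \inf_{s \geq 0}\psi(s) = -\gamma$ as the
integer $T$ tends to infinity. Given $\eps>0$, we can thus choose $T$ and $d$,
and then $k>d+1$, such that
$$
\PP(X_T \geq 0,\,D_T \leq d) \geq e^{-(\gamma+\eps)T}, \qquad
\left(1-\frac{1}{k-d}\right)^d \geq e^{-\eps T}.
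$$
If the increments realize this event on $i$ consecutive periods of length $T$,
the path started from $k$ stays at or above $k-d$. Hence
$p_k(iT) \geq e^{-(\gamma+2\eps)iT}$. Since $\PP(K \geq k)>0$ and $\eps$ is
arbitrary, $\EE(B\Pi_x) \geq e^{-(\gamma+o(1))x}$.

\textbf{B)} Take $\alpha \in \,]e^{-s_0},1[$ and $v>0$ so small that
$e^{-s_0}(e^v-1)<\alpha v$. As $\Pi_x>0$ implies $K+X_x>0$, we have for
$0<s<s_0$
\begin{align*}
\EE(B\Pi_x\mathbf{1}_{D_x>\alpha x})
& \leq \EE\left( B\,e^{s(K+X_x)+v(D_x-\alpha x)} \right) \\
& = \EE(Be^{sK})\,\exp\left( x\,[\psi(s)+e^{-s}(e^v-1)-\alpha v] \right).
\end{align*}
The prefactor is finite by (\ref{expmom}), and the bracket is less than
$-\gamma$ for $s$ close to $s_0$. Dividing by the bound of \textbf{A)} proves
the lemma $\blacksquare$

\subsection{Proof of Lemma \ref{Lcont}}
\label{A3}
The two arrival streams can be coupled so that they differ on $[0,x]$ with
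probability at most $x\sum_b|\nu_b-\nu'_b| \leq x\,\|\nu-\nu'\|$. This bounds
the variation of $p_k(x)$ and of $\PP(\Omega>x \mid N=n,\,B=b)$, uniformly in
$k$, $n$ and $b$. By (\ref{PK}), and with primes still referring to $\nu'$, we
have $\pi-\pi' = a\,\pi\pi'\,(H-H')$. The distributions of $N$ and $N'$ thus
differ by at most $a\,\|\nu-\nu'\|$ in $\ell^1$ norm. The numerator and the
denominator of (\ref{ratio}) are consequently continuous in $\nu$, and the
latter is positive $\blacksquare$

\subsection{Proof of Lemma \ref{Lfluid}}
\label{A4}
The jumps of $A$ and $D$ are bounded and $x \leq aM$. By Doob's inequality for
their exponential martingales,
$$
\sup_{t \leq x}|A_t-\ro t| \leq w, \qquad \sup_{t \leq x}|D_t-t| \leq w
$$
hold outside an event of probability $O(\exp(-cM^{2\sigma-1}))$, for some
$c>0$. Assume these bounds. The $i$-th point $t_i \leq x$ of $D$ satisfies
$|t_i-i| \leq w$, hence $|A_{t_i}-\ro i| \leq 2w$ and
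$$
k-(1-\ro)i-2w \leq k+X_{t_i} < k+X_{t_i-} \leq k-(1-\ro)i+3w.
$$
Write $z = k-(1-\ro)x = k-M+y$, and recall that
$1/n \leq \ell_n \leq 1/(n-1)$. If $\Pi_x(k)>0$, comparison with an integral
gives
$$
-\log\Pi_x(k) \geq \sum_{i=1}^{D_x}\frac{1}{k+3w-(1-\ro)i}
\geq a\log\frac{k+3w}{k+3w-(1-\ro)D_x} \geq a\log\frac{k}{z+4w},
$$
all denominators being positive. This proves the upper bound. If $z>4w$, the
path stays positive on $[0,x]$ and
$$
-\log\Pi_x(k) \leq \sum_{i=1}^{D_x}\frac{1}{k-2w-(1-\ro)i}
\leq a\log\frac{k}{k-2w-(1-\ro)(D_x+1)}.
$$
The last denominator is at least $z-4w$, which proves the lower bound
$\blacksquare$

\end{document}
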